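# THE "ONE COLUMN" FORMULA AND THE DISK PHASE OF CONVEX AND PLURISUBHARMONIC MATRIX MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "Single Ring" theorem confines the eigenvalues of a large matrix with weight $\exp(-N\,{\rm tr}\,V(\phi^*\phi))$ to a disk or an annulus. Its proofs use invariance under independent left and right unitary rotations. We study smooth confining weights $\exp(-NS(\phi))$ that are invariant only under conjugation. For self-averaging ensembles we prove that the limiting eigenvalue distribution is the equilibrium measure of a planar Coulomb gas. The external potential is the large deviation rate for the first column of $\phi$ to equal $(z,0,\dots,0)$. If $S$ is uniformly convex, self-averaging is automatic and the support is a closed Jordan domain bounded by a quasicircle. On it the density lies between two positive constants, and there are no outliers. If $S$ is the trace of a polynomial and is uniformly plurisubharmonic, we prove such density bounds and the absence of holes without assuming self-averaging. Phase invariance then forces a round disk. No coupling is assumed small. Limits are taken along subsequences.

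## 1 Introduction

The eigenvalues of a large complex Gaussian matrix fill a disk uniformly [1]. Feinberg and Zee [2] found that the weight $\exp(-N\,{\rm tr}\,V(\phi^*\phi))$ always produces a disk or an annulus. Rigorous versions of this "Single Ring" theorem were obtained in [3, 4]. Feinberg, Scalettar and Zee [5] expressed the outer radius, and the density per unit area there, through the eigenvalues $\sigma$ of $\phi^*\phi$:

$$R_{out}^2=\langle\sigma\rangle,\qquad \rho(R_{out})=\frac{R_{out}^2}{\pi\,(\langle\sigma^2\rangle-\langle\sigma\rangle^2)} .\tag{1.1}$$

In particular, the density jumps at the edge. They also pointed out the basic obstacle in the subject: the diagonalizing matrix does not decouple, so no Coulomb gas description is at hand.

These results rest on the two-sided invariance $\phi\to W_1\phi W_2$, with $W_1,W_2$ unitary. A general potential in $\phi$ and $\phi^*$ lacks this invariance, and simulations show that the ring can then break [6]. Jumps at the edge have been established for models governed by a Dyson equation [7], and the eigenvalue distribution is known to converge for polynomials in Gaussian matrices [8]. For interacting matrices with suitably convex potentials, Guionnet and Shlyakhtenko [9] proved that *hermitean* polynomials have connected limiting spectrum. We know of no corresponding theorem for the distribution of complex eigenvalues. Here we prove one, by recovering the Coulomb gas at large $N$.

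We consider probability measures on $N\times N$ complex matrices

$$P(d\phi)=e^{-NS(\phi)}\,d\phi,\qquad S(W\phi W^*)=S(\phi)\quad\text{for } W\in U(N).\tag{1.2}$$

The action $S=S_N$ is of class $C^2$ and includes the normalizing constant. Let $\xi$ be the matrix $(\partial S/\partial\bar\phi_{ij})$, so that $dS=2\,{\rm Re\,tr}(\xi^*d\phi)$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms.

The ensemble is *regular* if, with positive constants independent of $N$,

$$\|\xi(\phi)\|\le C(1+\|\phi\|)^m,\qquad \big|\partial_t^2S(\phi+tY)|_{t=0}\big|\le C(1+\|\phi\|)^m\|Y\|_2^2,\tag{1.3}$$

$$P(\|\phi\|>t)\le e^{-cNt^2}\qquad(t\ge t_0).\tag{1.4}$$

For a square matrix $Y$ put

$$L_\eta(z,Y)=\frac1N\log\det\big((Y-z)^*(Y-z)+\eta^2\big),\qquad \bar L_\eta(z)=\mathbb E\,L_\eta(z,\phi).$$

The ensemble is *self-averaging* if, for all $z$ and all $\eta,\epsilon>0$,

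$$\frac1N\log P\big(|L_\eta(z,\phi)-\bar L_\eta(z)|>\epsilon\big)\longrightarrow-\infty .\tag{1.5}$$

Let $\mu_N$ be the empirical eigenvalue distribution and $\rho_N$ the density of its mean. For a limit $\mu$ we write

$$\Sigma={\rm supp}\,\mu,\qquad U(z)=\int\log|z-\zeta|^2\,d\mu(\zeta),\qquad G(z)=\int\frac{d\mu(\zeta)}{z-\zeta}.$$

Finally, let $f_N$ be the density of the first column of $\phi$. We define the *one column potential* $Q_N$ by

$$e^{-NQ_N(z)}=c_N\,f_N(z,0,\dots,0),\qquad c_N=\frac{\pi^{N-1}}{(N-1)!}.\tag{1.6}$$

In Section 2 we show that this function determines the eigenvalue distribution.

**Theorem 1.** *Suppose that (1.2) is regular and self-averaging. Then $(Q_N)$ is precompact for locally uniform convergence. Along any subsequence for which $Q_N\to Q$, the measures $\mu_N$ converge in probability to the unique compactly supported probability measure $\mu$ such that*

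$$U\le Q\ \text{ on }\mathbb C,\qquad U=Q\ \text{ on }\Sigma .\tag{1.7}$$

*This measure has the bounded density $\rho=\frac1{4\pi}\Delta Q\cdot 1_{\{U=Q\}}$, where $\Delta Q$ exists almost everywhere. Moreover, locally uniformly,*

$$\frac1N\log\rho_N(z)\longrightarrow U(z)-Q(z).\tag{1.8}$$

In Section 3 we draw the geometric consequences of (1.7), and in Section 4 we apply them to convex actions. An *$M$-quasidisk* is the image of the closed unit disk under an $M$-quasiconformal homeomorphism of the sphere. In particular it is a closed Jordan domain.

**Theorem 2.** *Suppose that (1.2) satisfies (1.3) and that $S-\kappa\|\phi\|_2^2$ is convex, with $\kappa>0$ independent of $N$. Then Theorem 1 applies. There is a constant $K$ such that, along each of its subsequences:*

*(a) $\Sigma$ is a $(K/\kappa)$-quasidisk, and $G$ is one-to-one outside $\Sigma$.*

*(b) $\kappa/\pi\le\rho\le K/\pi$ almost everywhere on $\Sigma$.*

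*(c) For each $\epsilon>0$, the probability that some eigenvalue is farther than $\epsilon$ from $\Sigma$ is exponentially small in $N$.*

Thus the disk phase, and the jump at its edge, need no circular symmetry. An example is ${\rm tr}[\kappa\phi^*\phi+\sum_j(M_j^*M_j)^{d_j}]$, where $M_j=\alpha_j\phi+\beta_j\phi^*+\gamma_j$ with arbitrary complex coefficients. The action need not be a polynomial or a single trace.

In Section 5 we replace convexity by plurisubharmonicity. Uniqueness of the phase is not assumed there, so the limit is allowed to be random.

**Theorem 3.** *Let $S={\rm tr}\,\mathcal V(\phi,\phi^*)+{\rm const}$ be regular, where $\mathcal V$ is a fixed self-adjoint noncommutative polynomial. Suppose that $S-\kappa\|\phi\|_2^2$ is plurisubharmonic for every $N$, with a fixed $\kappa>0$. There is a constant $K$ such that every subsequential limit in law $\mu$ of $\mu_N$ has the following properties almost surely.*

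*(a) $\mu$ has a density, which lies in $[\kappa/\pi,K/\pi]$ almost everywhere on $\Sigma$.*

*(b) $\mathbb C\setminus\Sigma$ is connected.*

*(c) If $S(e^{i\theta}\phi)=S(\phi)$ for all $\theta$, then $\mu$ is rotation invariant and $\Sigma$ is a disk centered at the origin.*

For instance, ${\rm tr}[\kappa\phi^*\phi+\sum_{k<d}g_k\,\phi^{*k}\phi^k+g(\phi^*\phi)^d]$ is in the disk phase for all $\kappa,g>0$ and all $g_k\ge0$.

In the Appendix we verify regularity for all polynomial potentials with leading term $g(\phi^*\phi)^d$, $g>0$. We also verify self-averaging for the ensembles of [2, 5], including their annular and multi-cut phases.

Several ideas below come from earlier work. Expressing the mean density through a determinant by partial Schur decomposition goes back to Edelman, Kostlan and Shub, and was developed by Fyodorov and Khoruzhenko [10]. Bousseyroux and Potters [11] approach invariant non-hermitean ensembles through spherical integrals. They conjecture a formula of the type (1.8), with the analytic continuation of the bulk potential in place of $Q$. We prove (1.8), but we do not prove that $Q$ is analytic. Our use of the gradient map in Section 3 adapts the treatment of concave planar obstacles by Lewy and Stampacchia [12].

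We do not show that the limit is independent of the subsequence. In Theorems 1 and 2 the measure $\mu$ is determined by the limits of $\bar L_\eta$. It is therefore unique whenever the mixed moments of $\phi,\phi^*$ converge, as is known for broad classes of convex potentials [9, 13].

## 2 The One Column Formula

### 2.1 Removing one eigenvector

For $z\in\mathbb C$, a row $w\in\mathbb C^{N-1}$ and a matrix $\psi$ of size $N-1$, write

$$[z,w,\psi]=\begin{pmatrix}z&w\\0&\psi\end{pmatrix}.$$

Almost surely $\phi$ has distinct eigenvalues $z_i$. Let $\psi_i$ be its compression to the orthogonal complement of the $i$-th eigenvector. The partial Schur decomposition [10] gives

$$\mathbb E\sum_iF(z_i,\psi_i)=c_N\int F(z,\psi)\,|\det(z-\psi)|^2\,e^{-NS([z,w,\psi])}\,dz\,dw\,d\psi \tag{2.1}$$

for every $F\ge0$ that is invariant under unitary conjugation of $\psi$. All integrals are with respect to Lebesgue measure, and $c_N$ is the volume of the projective space of eigenvectors.

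The measure $m_z=c_Ne^{-NS([z,w,\psi])}\,dw\,d\psi$ has mass $e^{-NQ_N(z)}$, which is finite by Lemma 2 below. Let $P_z$ be its normalization, with expectation $\mathbb E_z$. This is the law of $\phi$ conditioned on $\phi e_1=ze_1$. By (2.1),

$$N\rho_N(z)=e^{-NQ_N(z)}\;\mathbb E_z\,e^{NL_0(z,\psi)} .\tag{2.2}$$

We shall show that neither the conditioning nor the exponential tilt changes $L_0$ to leading order.

### 2.2 Hermitization

Let $Y$ have size $N$ or $N-1$. Put $X=Y-z$, $H=(X^*X+\eta^2)^{-1}$ and $\tilde H=(XX^*+\eta^2)^{-1}$. We have $dL_\eta=\frac2N{\rm Re\,tr}(HX^*dX)$ and $\|HX^*\|\le1/(2\eta)$. Hence

$$|L_\eta(z,Y)-L_\eta(z',Y')|\le\frac{|z-z'|}{\eta}+\frac{\|Y-Y'\|_1}{N\eta}.\tag{2.3}$$

Smoothness of the weight allows us to remove the regulator $\eta$.

**Lemma 1.** *Let $Y=\phi$ under $P$, or $Y=\psi$ under $P_z$. If the corresponding mean of $\|\xi\|^2$ is at most $b^2$, then the mean of the nonnegative variable $L_\eta(z,Y)-L_0(z,Y)$ is at most $3(b\eta)^{2/3}$.*

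*Proof.* Write $\mathbb E$ for the mean in question, and put $v=\frac\eta N{\rm tr}\,H=\frac12\partial_\eta L_\eta$. Differentiation gives

$$\sum_{i,j}\frac{\partial (HX^*)_{ji}}{\partial\bar Y_{ij}}=\eta^2\,{\rm tr}\,H\;{\rm tr}\,\tilde H=N^2v^2 .$$

The matrix $HX^*$ and its derivatives are bounded, so we may integrate by parts. Let $\xi'$ be the block of $\xi$ corresponding to $Y$. Since $\|HX^*\|_2^2\le{\rm tr}\,H=Nv/\eta$, we get

$$(\mathbb Ev)^2\le\mathbb Ev^2=\frac1N\,\mathbb E\,{\rm tr}(HX^*\xi')\le b\,(\mathbb Ev/\eta)^{1/2}.$$

Thus $\mathbb Ev\le b^{2/3}\eta^{-1/3}$. Integration in $\eta$ completes the proof. ∎

### 2.3 The conditioned ensemble

**Lemma 2.** *Let the ensemble be regular, and fix $R$. The following hold uniformly for $|z|\le R$.*

*(i) $Q_N(z)$ is bounded in $N$, and $P_z(\|\phi\|>t)\le e^{-c'Nt^2}$ for $t\ge t_1$, where $c',t_1>0$ do not depend on $N$.*

*(ii) The $Q_N$ are uniformly Lipschitz on this disk, and $Q_N-K|z|^2$ is concave there for some $K=K(R)$.*

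*(iii) If the ensemble is self-averaging, then for all $\eta,\epsilon>0$,*

$$\frac1N\log P_z\big(|L_\eta(z,\psi)-\bar L_\eta(z)|>\epsilon\big)\to-\infty .$$

*Proof.* Let $t\ge2$, and let $E$ be a set of matrices $[z,w,\psi]$ of norm at most $t$. Form $E^+$ by adding to the first column any vector of length at most $t^{-m}$. This is a rank one change, so by (1.3) it alters $S$ by a bounded amount. The ball of added vectors has volume $(\pi/N)\,c_N\,t^{-2mN}$. Therefore

$$m_z(E)\le(C_1t^{2m})^N\,P(E^+).\tag{2.4}$$

Apply this to the shells $\{t+k-1<\|\phi\|\le t+k\}$, $k\ge1$, and use (1.4). We find $m_z(\|\phi\|>t)\le e^{-cNt^2/2}$ for large $t$. One more application of (2.4) bounds the total mass of $m_z$ by $e^{C_2N}$.

For the opposite bound, enlarge $t_0$ so that $P(\|\phi\|\le t_0)\ge\frac12$. On this event, replacing the first column by $ze_1$ changes $S$ by at most a constant $C_3$. Integrating over that column gives

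$$\tfrac12\le\frac\pi N\,t_0^{2N}e^{C_3N}e^{-NQ_N(z)}.$$

This proves (i). In particular, each moment of $\|\phi\|$ under $P_z$ is bounded in $N$.

For $|z|,|z+h|\le R$, Jensen's inequality and (1.3) now give

$$Q_N(z+h)-Q_N(z)\le\mathbb E_z\big[S([z+h,w,\psi])-S([z,w,\psi])\big]\le2\,{\rm Re}\big(\bar h\,\mathbb E_z\xi_{11}\big)+K|h|^2.\tag{2.5}$$

Since $\mathbb E_z\xi_{11}$ is bounded, (ii) follows.

By (2.3), the limit (1.5) is uniform for $|z|\le R$. Let $E$ be the event in (iii) intersected with $\{\|\phi\|\le t\}$. We have $L_\eta(z,[z,0,\psi])=L_\eta(z,\psi)+\frac1N\log\eta^2$. So by (2.3), $L_\eta(z,\phi)=L_\eta(z,\psi)+O(1/N)$ on $E^+$. Thus $P(E^+)$ is superexponentially small, and by (2.4) and (i) so is $P_z(E)$. The discarded event has probability at most $e^{-c'Nt^2}$, and $t$ is arbitrary. ∎

### 2.4 Proof of Theorem 1

Precompactness follows from Lemma 2. Fix $0<\eta\le1$ and a disk $|z|\le R$. Then

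$$\eta^{2N}\le e^{NL_\eta(z,\psi)}\le(\|\phi\|+R+1)^{2N}.$$

By Lemma 2(i), the second moment of the right side under $P_z$ is at most $e^{CN}$. Lemma 2(iii) and the Cauchy–Schwarz inequality therefore give

$$\mathbb E_zL_\eta(z,\psi)=\bar L_\eta(z)+o(1),\qquad\frac1N\log\mathbb E_z\,e^{NL_\eta(z,\psi)}=\bar L_\eta(z)+o(1).$$

Now use Jensen's inequality and Lemma 1 from below, and $L_0\le L_\eta$ from above:

$$\bar L_\eta(z)-C\eta^{2/3}-o(1)\le\frac1N\log\mathbb E_z\,e^{NL_0(z,\psi)}\le\bar L_\eta(z)+o(1).$$

Lemma 1 also gives $0\le\bar L_\eta-\bar L_0\le C\eta^{2/3}$. Since $\eta$ is arbitrary, (2.2) becomes

$$\frac1N\log\rho_N=\bar L_0-Q_N+o(1),\quad\text{locally uniformly.}\tag{2.6}$$

Suppose that $Q_N\to Q$. By (1.4), along a further subsequence $\rho_N$ converges weakly to a probability measure $\mu$ supported in $|z|\le t_0$. The potential $\bar L_0$ of $\rho_N$ then converges to $U$ as a distribution. The functions $\bar L_0$ are equicontinuous, because they lie within $C\eta^{2/3}$ of $\eta^{-1}$-Lipschitz functions. So the convergence is locally uniform and $U$ is continuous. Now (2.6) gives (1.8).

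If $U>Q$ at some point, then (1.8) contradicts $\int\rho_N=1$. If $U<Q$ at some point, then $\mu$ vanishes near it. This proves (1.7).

Let $\mu'$ be another solution of (1.7), with potential $U'$. Then $\int(U-U')\,d(\mu-\mu')\ge0$. The kernel $\log|z-\zeta|$ is strictly negative definite on compactly supported signed measures of mass zero and finite energy [14]. Hence $\mu'=\mu$, and the further subsequence was unnecessary.

Lemma 1, (1.4) and (1.5) give $\mathbb E|L_0(z,\phi)-\bar L_0(z)|\to0$ locally uniformly. Since $\mu_N=\frac1{4\pi}\Delta L_0(\cdot,\phi)$, we obtain $\mu_N\to\mu$ in probability. The formula for the density follows from Lemma 2(ii) and part (a) of the Proposition in Section 3. ∎

### 2.5 Comparison with two-sided invariance

The following check is not used in the proofs. If $S={\rm tr}\,V(\phi^*\phi)$, the first column has uniform direction and squared length $(\phi^*\phi)_{11}$. Let $e^{-N(I(t)+o(1))}$ be the density of this squared length. Then (1.6) and Theorem 1 give, with $t=|z|^2$,

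$$Q=\log t+I(t),\qquad\rho=\frac1\pi\,(tI'(t))'\ \text{ on }\Sigma .$$

At the outer edge $U=\log t$, so $I=0$ there. The entry $(\phi^*\phi)_{11}$ has mean close to $\langle\sigma\rangle$ and variance close to $(\langle\sigma^2\rangle-\langle\sigma\rangle^2)/N$. Inserting the corresponding quadratic approximation of $I$ reproduces both formulas (1.1). They thus reflect the law of large numbers and the Gaussian fluctuations of one column.

## 3 The Support and Its Boundary

This section is deterministic.

**Proposition.** *Let $\mu$ be a probability measure with compact support $\Sigma$ in an open disk $B$. Suppose that $Q-K|z|^2$ is concave in $B$, that $U\le Q$ in $B$, and that $U=Q$ on $\Sigma$. Let $\kappa>0$.*

*(a) $\mu$ has the density $\rho=\frac1{4\pi}\Delta Q\cdot1_{\{U=Q\}}\le K/\pi$.*

*(b) If $Q-\kappa|z|^2$ is subharmonic, then $\rho\ge\kappa/\pi$ almost everywhere on $\Sigma$, and $\mathbb C\setminus\Sigma$ is connected.*

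*(c) If $Q-\kappa|z|^2$ is convex, then $\Sigma$ is a $(K/\kappa)$-quasidisk, $G$ is one-to-one outside $\Sigma$, and $U<Q$ in $B\setminus\Sigma$.*

*Proof of (a).* Let $z_0\in\Sigma$ and let $r$ be small. The mean of $U$ over the circle $|z-z_0|=2r$ is at most that of $Q$, hence at most $U(z_0)+4Kr^2$. By Jensen's formula,

$$2\log2\cdot\mu(|z-z_0|\le r)\le\int_0^{2r}2\,\mu(|z-z_0|\le s)\,\frac{ds}s\le4Kr^2 .$$

So $\mu$ has a bounded density. It follows that $U$ is $C^1$ and has a second order Taylor expansion almost everywhere, with $\Delta U=4\pi\rho$. By Alexandrov's theorem $Q$ also has such an expansion almost everywhere, with $\Delta Q\le4K$.

Take a Lebesgue density point of $\{U=Q\}$ at which both expansions exist. There they must agree. Outside $\{U=Q\}$ we have $\rho=0$. This proves (a).

*Proof of (b).* We have $\Delta Q\ge4\kappa$ almost everywhere, which gives the lower bound. A bounded component of $\mathbb C\setminus\Sigma$ would lie in $B$. On it, $Q-U$ would be nonnegative and subharmonic, with zero boundary values. Hence $Q=U$ would be harmonic there, which is impossible.

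*Proof of (c).* The function $Q$ is now $C^{1,1}$, with Hessian between $2\kappa$ and $2K$. The map $g=\partial Q/\partial\bar z$ therefore satisfies

$${\rm Re}\big[(g(z)-g(z'))\,\overline{(z-z')}\big]\ge\kappa|z-z'|^2,\qquad|g(z)-g(z')|\le K|z-z'| .$$

It is an orientation preserving $(K/\kappa)$-quasiconformal homeomorphism of $B$ onto an open set. Since $Q-U$ is minimal wherever it vanishes,

$$\overline G=g\quad\text{on }\{U=Q\}\supset\Sigma .\tag{3.1}$$

Let $\Omega$ be the complement of $\Sigma$ in the Riemann sphere. It is connected by (b), and $G$ is holomorphic and nonconstant there. The map $\overline G$ is continuous and bounded on the sphere, so it has degree zero.

We compute this degree at a value $y\notin g(\partial\Sigma)$. By (3.1), the interior $\Sigma^\circ$ contributes $1$ if $y\in g(\Sigma^\circ)$, and $0$ otherwise. The solutions of $\overline G=y$ in $\Omega$ are finite in number. Each contributes minus its multiplicity, because $\overline G$ is antiholomorphic. Thus, counting multiplicity,

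$$\#\{z\in\Omega:\overline{G(z)}=y\}=1_{g(\Sigma^\circ)}(y)\qquad(y\notin g(\partial\Sigma)).\tag{3.2}$$

In particular $\overline G(\Omega)\subset g(\Sigma)$. As $\overline G(\Omega)$ is open, it lies in $g(\Sigma^\circ)$. By (3.2), $\overline G$ is then a bijection from $\Omega$ onto $g(\Sigma^\circ)$.

Consequently $J=g^{-1}\circ\overline G$ maps $\Omega$ bijectively onto $\Sigma^\circ$, and by (3.1) it fixes $\partial\Sigma$ pointwise. A point of $\Omega\cap B$ with $U=Q$ would also be fixed by $J$. Hence there is no such point.

Being a continuous bijection of compact sets, $J:\Omega\cup\partial\Sigma\to\Sigma$ is a homeomorphism. Extend it by $J^{-1}$ on $\Sigma$. We obtain a continuous involution of the sphere whose fixed set is $\partial\Sigma$. By the theorem of Brouwer, Kerékjártó and Eilenberg [15], every periodic homeomorphism of the sphere is conjugate to an orthogonal map. Our fixed set separates the sphere, so that map is a reflection. Hence $\partial\Sigma$ is a Jordan curve, with sides $\Sigma^\circ$ and $\Omega$.

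We finish with Ahlfors' construction [16]. Let $f$ map the exterior of the unit disk conformally onto $\Omega$. It extends to a homeomorphism of the closures. For $|\zeta|<1$ set $f(\zeta)=J(f(1/\bar\zeta))$. The result is a homeomorphism of the sphere that is $(K/\kappa)$-quasiconformal off the unit circle, and therefore everywhere. It maps the closed unit disk onto $\Sigma$. ∎

## 4 Convex Ensembles

We prove Theorem 2. Uniform convexity gives Gaussian concentration [17]: if $F$ is real and $1$-Lipschitz for $\|\cdot\|_2$, then

$$P(|F-\mathbb EF|>t)\le2e^{-\kappa Nt^2}.\tag{4.1}$$

By (2.3), $L_\eta(z,\cdot)$ has Lipschitz constant at most $1/(\eta\sqrt N)$. So the probability in (1.5) is at most $2e^{-\kappa N^2\eta^2\epsilon^2}$, and the ensemble is self-averaging.

Next we check (1.4). Integration by parts gives $\mathbb E\,{\rm tr}(\phi^*\xi)=N$, while convexity gives

$${\rm Re\,tr}\,\phi^*\big(\xi(\phi)-\xi(0)\big)\ge\kappa\|\phi\|_2^2 .$$

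Since $\|\xi(0)\|\le C$, it follows that $\mathbb E\|\phi\|_2^2=O(N)$. By invariance $\mathbb E\phi$ is a scalar matrix, so $\|\mathbb E\phi\|$ is bounded.

Take a $\frac14$-net of the unit sphere of $\mathbb C^N$ with at most $9^{2N}$ points. Then $\|\phi-\mathbb E\phi\|$ is at most twice the maximum of ${\rm Re}\,x^*(\phi-\mathbb E\phi)y$ over $x,y$ in the net. A union bound and (4.1) give (1.4). Thus Theorem 1 applies.

Prékopa's theorem [18] states that marginals of log-concave functions are log-concave. The function $S([z,w,\psi])-\kappa|z|^2$ is jointly convex in $(z,w,\psi)$. Hence $Q_N-\kappa|z|^2$ is convex, and so is $Q-\kappa|z|^2$.

Apply the Proposition on the disk $|z|<t_0+1$, with $K$ from Lemma 2. This gives (a) and (b). It also shows that $Q-U$ has a positive minimum on the compact set $\{|z|\le t_0,\ {\rm dist}(z,\Sigma)\ge\epsilon\}$. By (1.8), the expected number of eigenvalues in that set is exponentially small. Together with (1.4), this proves (c). ∎

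If $S-K\|\phi\|_2^2$ is concave, then (2.5) holds with this same $K$. The bounds in (b) are then the bounds on the Hessian of the action. Both are attained by the Gaussian ensemble.

## 5 Plurisubharmonic Ensembles

We prove Theorem 3. Without (4.1) we cannot control the average over $\psi$. Instead we keep $\psi$ fixed, integrate out only the row $w$, and show that all eigenvalues of one matrix feel the same potential. We use two results of complex analysis.

*Berndtsson's theorem* [19]. If $\Psi(z,w)$ is plurisubharmonic on $\mathbb C\times\mathbb C^n$ and $\Psi(z,e^{i\theta}w)=\Psi(z,w)$, then $-\log\int e^{-\Psi(z,w)}dw$ is subharmonic in $z$.

*Hörmander's estimate* [20]. Let $\Psi$ be $C^2$ on $\mathbb C^n$, with $\Psi-a|w|^2$ plurisubharmonic and $a>0$. If $f\in L^2(e^{-\Psi})$ is orthogonal to all entire functions in that space, then

$$\int|f|^2e^{-\Psi}\le\frac2a\int|\bar\partial f|^2e^{-\Psi}.\tag{5.1}$$

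Suppose that $\Psi(e^{i\theta}w)=\Psi(w)$. Then the orthogonality holds whenever $f(e^{i\theta}w)=e^{-ik\theta}f(w)$ with $k\ge1$, because entire functions have no negative Fourier modes.

### 5.1 The potential felt by one eigenvalue

Let $B=\{|z|<t_0+1\}$. For $z\in B$ and $\|\psi\|\le t_0$, define

$$e^{-Nq(z,\psi)}=\frac{\int e^{-NS([z,w,\psi])}\,dw}{\int e^{-NS([0,w,\psi])}\,dw}.$$

This function is invariant under unitary conjugation of $\psi$. Let $\langle\cdot\rangle_z$ denote the average over $w$ with weight proportional to $e^{-NS([z,w,\psi])}$.

Conjugation by ${\rm diag}(e^{i\theta},1,\dots,1)$ shows that this weight is invariant under $w\to e^{i\theta}w$. On each complex line through $w=0$, the function $S-\kappa|w|^2$ is thus radial and subharmonic, hence nondecreasing in $|w|$. So the integrals converge, and $|w|$ is stochastically smaller than under the Gaussian weight $e^{-\kappa N|w|^2}$. We also apply (5.1) to $f=\overline{wy}$, for a fixed column $y$. These two observations give

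$$\langle|w|^p\rangle_z\le C_p,\qquad\langle|wy|^2\rangle_z\le\frac{2|y|^2}{\kappa N}.\tag{5.2}$$

By the first bound, the argument of (2.5) applies to $q$. The functions $q(\cdot,\psi)$ are therefore uniformly Lipschitz on $B$, and $q-K|z|^2$ is concave for a fixed $K$. By Berndtsson's theorem, $q-\kappa|z|^2$ is subharmonic.

**Lemma 3.** *If $\|\psi^0\|,\|\psi^1\|\le t_0$ and $D=\psi^1-\psi^0$ has rank at most two, then $|q(z,\psi^1)-q(z,\psi^0)|\le CN^{-1/2}$ on $B$.*

*Proof.* Put $\psi=\psi^0+sD$ for $0\le s\le1$, and let $\xi'$ be the lower right block of $\xi$. Then

$$\partial_sq(z,\psi)=2\,{\rm Re}\big(\langle{\rm tr}\,D^*\xi'\rangle_z-\langle{\rm tr}\,D^*\xi'\rangle_0\big).$$

Here $\xi$ is a fixed noncommutative polynomial in $\phi,\phi^*$. Block multiplication shows that $\xi'$ equals $\xi(\psi)$ plus a bounded number of terms

$$a\,P_1\,w^*w\,P_2 .$$

The $P_j$ are words in $\psi,\psi^*$, and the scalar $a$ is bounded by a fixed polynomial in $|w|$.

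The term $\xi(\psi)$ cancels between the two averages. Since $D$ has rank at most two, every other term contributes at most $C|a|\,|w|\,(|wy_1|+|wy_2|)$ to the trace. Here $y_1,y_2$ are bounded columns independent of $w$. By (5.2) and the Cauchy–Schwarz inequality, the average of this quantity is $O(N^{-1/2})$. ∎

Two hyperplanes have orthonormal bases with $N-2$ vectors in common. In such bases, the two compressions of $\phi$ differ in only one row and one column. For $\|\phi\|\le t_0$, let $q_\phi$ be $q(\cdot,\psi)$ evaluated at the lower right block of $\phi$. Lemma 3 gives

$$\max_i\,\sup_B\,|q(\cdot,\psi_i)-q_\phi|\le CN^{-1/2}.\tag{5.3}$$

### 5.2 The equilibrium condition

Put $F(z,\psi)=L_0(z,\psi)-q(z,\psi)$ and $Z(\psi)=\int_Be^{NF(z,\psi)}dz$. Consider the pairs $(z_i,\psi_i)$ with $z_i\in B$ and $\|\psi_i\|\le t_0$. By (2.1), their intensity has the form $e^{NF(z,\psi)}dz\,\nu(d\psi)$ for some measure $\nu$. There are at most $N$ such pairs, so $\int Z\,d\nu\le N$.

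The expected number of these pairs with $e^{NF}<Z/N^2$ is therefore at most ${\rm area}(B)/N$. Hence, with probability tending to one, $\|\phi\|\le t_0$ and

$$F(z_i,\psi_i)\ge\frac1N\log Z(\psi_i)-\frac{2\log N}N\qquad\text{for all }i.\tag{5.4}$$

Let $\mu$ be a subsequential limit in law. By Skorokhod's representation and passage to a sparser subsequence, we may assume that almost surely $\mu_N\to\mu$ and the above event holds for all large $N$. Fix such an outcome. The functions $q_\phi$ are uniformly Lipschitz and vanish at $0$. Along a further subsequence they converge uniformly on $B$ to some $q_\infty$.

Let $z\in\Sigma$, and choose eigenvalues $z_i\to z$. The eigenvalues of $\psi_i$ are the other eigenvalues of $\phi$, so their empirical distribution also tends to $\mu$. Truncating the logarithm from below and using (5.3), we get

$$\limsup F(z_i,\psi_i)\le U(z)-q_\infty(z).$$

On the other hand, for any disk $B'\subset B$, Jensen's inequality gives

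$$\liminf\frac1N\log Z(\psi_i)\ge\frac1{{\rm area}(B')}\int_{B'}(U-q_\infty).$$

Here we used that the average of $\log|\cdot-\zeta|$ over $B'$ is continuous in $\zeta$.

Insert both bounds in (5.4), and shrink $B'$ to an arbitrary point of $B$. We conclude that $U-q_\infty$ attains its maximum over $B$ at every point of $\Sigma$. So $Q=q_\infty+\max_B(U-q_\infty)$ satisfies the hypotheses of parts (a) and (b) of the Proposition. This proves parts (a) and (b) of Theorem 3.

### 5.3 Circular symmetry is not broken

Assume now that $S(e^{i\theta}\phi)=S(\phi)$. Let $f$ be a smooth compactly supported function on $\mathbb C$ with $f(e^{i\theta}z)=e^{-ik\theta}f(z)$, where $k\ge1$. Set

$$\Phi(\phi)=\frac1{4\pi}\int\Delta f(z)\,L_\eta(z,\phi)\,dz .$$

Then $\Phi(e^{i\theta}\phi)=e^{-ik\theta}\Phi(\phi)$. By (2.3), $\Phi$ has Lipschitz constant $O(1/(\eta\sqrt N))$. Applying (5.1) on the space of all matrices gives $\mathbb E|\Phi|^2\le C/(N\eta)^2$. With Lemma 1,

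$$\mathbb E\Big|\int f\,d\mu_N\Big|\le\frac C{N\eta}+C\eta^{2/3}.$$

Let $N\to\infty$ and then $\eta\to0$. We obtain $\int f\,d\mu=0$ almost surely, and the same holds for $\bar f$. Using a countable dense family of such $f$, we see that $\mu$ is almost surely rotation invariant.

A rotation invariant compact set with positive area and connected complement is a disk centered at the origin. This proves (c). ∎

## Appendix: Regularity and Self-Averaging for Polynomial Potentials

For any $S={\rm tr}\,\mathcal V(\phi,\phi^*)$, the matrix $\xi$ is a polynomial in $\phi,\phi^*$. The second derivative is a finite sum of traces, each with two factors $Y$ or $Y^*$. Hence (1.3) holds.

Suppose that $\mathcal V=g(\phi^*\phi)^d+\mathcal V_1$, with $g>0$ and $\deg\mathcal V_1<2d$. In the singular value decomposition, Lebesgue measure is proportional to $\prod_{i<j}(\sigma_i-\sigma_j)^2\,d\sigma$ times two Haar measures. Let $\sigma_1>t^2$ be the largest of the $\sigma_j$, and replace it by $s\in[0,1]$.

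This rank one change alters ${\rm tr}\,\mathcal V_1$ by $O(\sigma_1^{d-1/2})$. For large $t$ it therefore lowers $S$ by at least $g\sigma_1/2$. Moreover,

$$\prod_{j>1}(\sigma_1-\sigma_j)^2\le\sigma_1^{2N},\qquad\int_0^1\prod_{j>1}(s-\sigma_j)^2\,ds\ge(2e)^{-2N},$$

the second bound by Jensen's inequality. Comparing the two integrands gives

$$P(\|\phi\|>t)\le N\int_{t^2}^\infty(2e\sigma)^{2N}e^{-Ng\sigma/2}\,d\sigma ,$$

which implies (1.4).

Finally, let $\mathcal V=V(\phi^*\phi)$. The empirical distribution of the $\sigma_j$ obeys a large deviation principle at speed $N^2$, with a unique minimizer [21]. Given the singular values $\Lambda$, the matrix $\phi$ is unitarily conjugate to $W\Lambda$, with $W$ Haar distributed.

On $\{\|\Lambda\|\le t\}$, concentration on the unitary group [17] and (2.3) show that $L_\eta(z,W\Lambda)$ concentrates about its conditional mean at speed $N^2$. By (2.3) again, that mean is $\eta^{-1}$-Lipschitz in the empirical distribution of $\Lambda$, for the Wasserstein distance. The event $\|\Lambda\|>t$ has probability at most $e^{-cNt^2}$, and $t$ is arbitrary. This proves (1.5).

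## References

[1] J. Ginibre, J. Math. Phys. 6 (1965) 440.

[2] J. Feinberg and A. Zee, Nucl. Phys. B 501 (1997) 643.

[3] U. Haagerup and F. Larsen, J. Funct. Anal. 176 (2000) 331.

[4] A. Guionnet, M. Krishnapur and O. Zeitouni, Ann. of Math. 174 (2011) 1189; A. Guionnet and O. Zeitouni, arXiv:1012.2624; M. Rudelson and R. Vershynin, J. Amer. Math. Soc. 27 (2014) 293.

[5] J. Feinberg, R. Scalettar and A. Zee, *"Single Ring Theorem" and the disk-annulus phase transition*, cond-mat/0104072.

[6] J. Feinberg, R. Riser, R. Scalettar and A. Zee, *Flowing to normality and the fate of the Single Ring Theorem*, arXiv:2606.15791.

[7] J. Alt and T. Krüger, *Brown measures of deformed $L^\infty$-valued circular elements*, arXiv:2409.15405.

[8] Y. Han, arXiv:2606.01664; B. Collins, Y. Kitagawa, A. Miyagawa, W. Yuan and P. Zhong, arXiv:2611.12785.

[9] A. Guionnet and D. Shlyakhtenko, Geom. Funct. Anal. 18 (2009) 1875.

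[10] A. Edelman, E. Kostlan and M. Shub, J. Amer. Math. Soc. 7 (1994) 247; Y. V. Fyodorov and B. A. Khoruzhenko, Commun. Math. Phys. 273 (2007) 561; Y. V. Fyodorov, Commun. Math. Phys. 363 (2018) 579.

[11] P. Bousseyroux and M. Potters, arXiv:2601.09360; *Phase transitions in non-Hermitian spherical integrals*, arXiv:2609.20685, Conjecture 3.2.

[12] H. Lewy and G. Stampacchia, Comm. Pure Appl. Math. 22 (1969) 153.

[13] D. Jekel, Anal. PDE 13 (2020) 2289.

[14] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[15] A. Constantin and B. Kolev, Enseign. Math. 40 (1994) 193.

[16] L. V. Ahlfors, Acta Math. 109 (1963) 291.

[17] G. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010, Section 4.4.

[18] A. Prékopa, Acta Sci. Math. (Szeged) 34 (1973) 335.

[19] B. Berndtsson, Math. Ann. 312 (1998) 785.

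[20] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, North-Holland, 1990, Section 4.4.

[21] F. Hiai and D. Petz, *The Semicircle Law, Free Random Variables and Entropy*, Amer. Math. Soc., 2000, Chapter 5.
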